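\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The critical angle for the regularity of monotone transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is $\theta$-sectorial if its numerical range lies in the sector
$|\arg z|\le\theta$; for $\theta=\pi/n$ this is $n$-cyclic monotonicity. We study
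maps with $\theta$-sectorial derivative that transport one density to another,
each density being bounded above and below on a bounded convex domain in $\RR^d$.
Neither optimality nor a potential is assumed. If $\cos\theta>1-2/d$, every such
map is a bi-H\"older homeomorphism of class $W^{1,1+\varepsilon}$ up to the
boundary. If $\cos\theta\le1-2/d$, even a volume-preserving map of a ball can be
discontinuous. In particular, a $3$-cyclic monotone derivative forces continuity
exactly in dimensions $d\le3$.
\end{abstract}

\section{Introduction}

An operator $A:\RR^d\to2^{\RR^d}$, or its graph, is called monotone when any two
pairs $(x,x^*)$, $(y,y^*)$ of the graph satisfy
\begin{equation}\label{e:mono}
 \ip{x-y}{x^*-y^*}\ge0 .
\end{equation}
Subdifferentials of convex functions are the model, and the special classes of
monotone operators measure how much of the model's behaviour survives.

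Edwards \cite{Edwards} compared five of these classes. A monotone operator is
\emph{paramonotone} (PM) if equality in \eqref{e:mono} implies $x^*\in Ay$ and
$y^*\in Ax$, and \emph{strictly monotone} (SM) if it implies $x=y$. It is
\emph{$n$-cyclic monotone} ($n$CM, with $n=3$ in the comparison) if
$\sum_{i=1}^n\ip{x_i-x_{i+1}}{x_i^*}\ge0$ whenever $x_i^*\in Ax_i$ and
$x_{n+1}=x_1$. It is \emph{maximal monotone} (MM) if it has no proper monotone
extension, and \emph{$3^*$-monotone} if $\ip{z-y}{y^*-x^*}$ is bounded above over
the pairs $(y,y^*)$ of the graph, for each $z$ in the domain and $x^*$ in the
range. Edwards found all implications between these classes for linear operators,
and the answer depends on the dimension.

Here we ask what the class of the linear operators $DT(x)$ says about a nonlinear
map $T$ that distorts volume by a bounded factor. For gradients of convex
functions, this is the setting of Caffarelli's regularity theory. We find exactly
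how far from symmetric $DT$ may be before that theory fails. The result is
Theorem~\ref{t:main}, and its consequences for the classes above are collected in
Table~\ref{table}.

\begin{definition}[transport plans and maps]
Let $\Omega,\Omega^*\subset\RR^d$ be bounded open convex sets, let
$0<\lambda\le\Lambda$, and let $\mu,\nu$ be probability measures with
\[
 \lambda1_\Omega\,dx\le\mu\le\Lambda1_\Omega\,dx,\qquad
 \lambda1_{\Omega^*}dx\le\nu\le\Lambda1_{\Omega^*}dx .
\]
A \emph{transport plan} is a Borel measure $\Pi$ on $\RR^d\times\RR^d$ with
marginals $\mu$ and $\nu$. A \emph{transport map} is a Borel map
$T:\Omega\to\Omega^*$ with $T_\#\mu=\nu$. Its plan is $(\Id,T)_\#\mu$.
\end{definition}

Up to null sets, exactly one transport map is the gradient of a convex function
\cite{Brenier}. Caffarelli proved that this map and its inverse are H\"older
continuous, in the interior \cite{Caf1} and up to the boundary \cite{Caf2}.
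Interior Sobolev estimates are due to De~Philippis and Figalli \cite{DF}, with the
exponent $1+\varepsilon$ obtained in \cite{DFS,Schmidt}, and the global
$W^{1,1+\varepsilon}$ estimate is due to Savin and Yu \cite{SY}. These are the
closest predecessors of our result. Later work treats unbounded domains
\cite{CF,FJ} and gives finer boundary estimates for more regular densities
\cite{CT}. All of these papers use the convex potential, including those whose
titles speak of monotone maps.

\begin{definition}[sectorial]
Let $0<\theta<\pi/2$. A real $d\times d$ matrix $B$ is \emph{$\theta$-sectorial} if
\begin{equation}\label{e:sect}
 |\ip{u}{Bv}-\ip{v}{Bu}|\le\tan\theta\,\bigl(\ip{u}{Bu}+\ip{v}{Bv}\bigr)
 \qquad\text{for all }u,v\in\RR^d .
\end{equation}
A locally integrable map $T:\Omega\to\RR^d$ is \emph{$\theta$-sectorial} if the
matrix $\int\zeta\,DT$ is $\theta$-sectorial for every nonnegative
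$\zeta\in C_c^\infty(\Omega)$, where $DT$ is the distributional derivative.
\end{definition}

Condition \eqref{e:sect} says that the complex numerical range of $B$ lies in
$|\arg z|\le\theta$. For a Sobolev map the definition asks this of $DT(x)$ almost
everywhere. By a theorem of Asplund (Fact~\ref{f:asplund}), the angle $\pi/n$
corresponds to $n$-cyclic monotonicity. Gradients of convex functions are
$\theta$-sectorial for every $\theta$. The condition places no bound on the
eccentricity of $DT$. In this it differs from $\delta$-monotonicity, which leads to
quasisymmetry by a theorem of Kovalev \cite{Kovalev}.

We show that the critical angle is
\begin{equation}\label{e:crit}
 \theta_d:=\arccos\Bigl(1-\frac2d\Bigr)=2\arcsin\frac1{\sqrt d}.
\end{equation}
For $\theta<\theta_d$, the global H\"older and Sobolev estimates of \cite{Caf2,SY}
hold for all $\theta$-sectorial transport maps and their inverses. For $d\ge3$ and
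$\theta=\theta_d$, continuity fails even when $\mu=\nu$ is uniform on a ball. Thus
the threshold cannot be raised by assuming smooth or constant densities.

Section~\ref{s:prelim} collects standard facts and introduces two three-point
conditions. In Section~\ref{s:sect} we show that sectorial maps satisfy the weaker
one, with any exponent $\gamma>\tan^2(\theta/2)$. In Section~\ref{s:plans} a volume
comparison shows that the weaker condition implies the stronger when
$\gamma(d-1)<1$, and regularity follows. These two restrictions on $\gamma$ meet at
\eqref{e:crit}. Section~\ref{s:classes} contains the matching counterexample and the
main theorem.

Throughout, $d\ge2$, $|E|$ is the Lebesgue measure of a set $E$, and $\mathbb B$ is
the closed unit ball. The support of a transport plan is denoted by $\Gamma$. It is
compact, and its two projections are $\overline\Omega$ and $\overline{\Omega^*}$.
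For a convex body $K$, we write $\|\cdot\|_K$ for the norm with unit ball $K-K$.

\section{Preliminaries}\label{s:prelim}

\begin{fact}[\cite{Asplund}; see also \cite{BH}]\label{f:asplund}
For $n\ge3$, a matrix is $n$-cyclic monotone if and only if it is
$(\pi/n)$-sectorial.
\end{fact}

\begin{fact}\label{f:matrices}
The $\theta$-sectorial matrices are monotone, include a neighbourhood of the
identity, and are closed under direct sums and under inverses when these exist. A
$2\times2$ matrix $B$ is $\theta$-sectorial if $B_{22}>0$, $\det B>0$ and
\[
 \tfrac14(B_{12}-B_{21})^2\le\sin^2\theta\,\det B .
\]
\end{fact}
\begin{proof}
The first sentence follows directly from \eqref{e:sect}. For the second, let $P$ be
the symmetric part of $B$ and $b=(B_{12}-B_{21})/2$. Since $\det P=\det B-b^2$, the
matrix $P$ is positive definite and $b^2\le\tan^2\theta\det P$. The left side of
\eqref{e:sect} is $2|b\det(u,v)|$, and
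$2|\det(u,v)|\sqrt{\det P}\le\ip u{Pu}+\ip v{Pv}$.
\end{proof}

\begin{fact}[see \cite{Schneider}]\label{f:convex}
Let $K\subset\RR^d$ be a convex body.
\begin{enumerate}
\item[(i)] If $g$ is the centroid of $K$, then $g-K\subset d(K-g)$.
\item[(ii)] If $e\ne0$ and $V_e(K)$ is the $(d-1)$-volume of the projection of $K$
onto $e^\perp$, then
\[
 |K|\le V_e(K)\,|e|/\|e\|_K\le d|K| .
\]
Here $|e|/\|e\|_K$ is the length of the longest chord of $K$ parallel to $e$.
\item[(iii)] Some invertible matrix $E$ satisfies
$E\mathbb B\subset K-K\subset\sqrt d\,E\mathbb B$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{Mignot,AA}]\label{f:diff}
A continuous monotone map $T$ on an open subset of $\RR^d$ is differentiable almost
everywhere. Its distributional derivative $DT$ is a Radon measure, and the pointwise
derivative $\nabla T$ is the density of the absolutely continuous part of $DT$.
\end{fact}

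The following conditions are variants of the angle-boundedness of Br\'ezis and
Browder \cite{BB}.

\begin{definition}[$\gamma$-bounded, balanced]
Let $0\le\gamma<1$. A monotone set is \emph{$\gamma$-bounded} with constant
$\sigma>0$ if any three of its pairs $(x,x^*),(y,y^*),(z,z^*)$ satisfy, for all
$N\ge1$,
\begin{equation}\label{e:gamma}
 N^{-\gamma}\ip{x-y}{z^*-y^*}+N^{-1}\ip{z-y}{x^*-y^*}
 \le\sigma\bigl(\ip{x-y}{x^*-y^*}+\ip{z-y}{z^*-y^*}\bigr).
\end{equation}
It is \emph{balanced} with constant $M\ge1$ if any three of its pairs satisfy
\begin{equation}\label{e:bal}
 |\ip{x-y}{z^*-y^*}|\le M\max\bigl\{\ip{x-y}{x^*-y^*},\ \ip{z-y}{z^*-y^*}\bigr\}.
\end{equation}
We call $(y,y^*)$ the \emph{base pair}.
\end{definition}

Both conditions are unchanged by translating the set or by exchanging the two
factors of $\RR^d\times\RR^d$. We use \eqref{e:gamma} through the following immediate
consequence.

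\begin{fact}\label{f:use}
Let $(0,0),(x,x^*),(z,z^*)$ belong to a $\gamma$-bounded set, let $N\ge1$, and put
$\sigma_1=2\sigma+1$. If $\ip x{x^*}\le H$, $\ip z{z^*}\le H$ and
$\ip z{x^*}\ge-NH$, then $\ip x{z^*}\le\sigma_1N^\gamma H$.
\end{fact}

\section{Sectorial maps}\label{s:sect}

In place of a potential we use a weighted integral of $T$ along a segment issuing
from the base point. The weights are chosen so that the integral increases as the
far end of the segment follows a power curve.

\begin{proposition}\label{p:three}
Let $\tan^2(\theta/2)<\gamma<1$. The graph of a $C^1$, $\theta$-sectorial map $T$ on
an open convex set is $\gamma$-bounded, with a constant depending only on $\theta$
and $\gamma$.
\end{proposition}
\begin{proof}
The map is monotone because its derivative is. We may assume that the base pair is
$(0,0)$. Fix $x$, $z$ and $N\ge1$, and write $x^*=Tx$, $z^*=Tz$.

The double angle formula gives $\tan^2\theta<4\gamma/(1-\gamma)^2$. Choose an integer
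$m\ge2/\gamma$ with $\tan^2\theta\le4\gamma(1-1/m)/(1-\gamma)^2$. For $0\le r\le1$ put
$t=r^m$ and
\[
 f=r(1-r)^{m-1},\qquad g=\frac{\gamma}{1-\gamma}(1-r)^{m-1},\qquad
 k=\frac{1-1/m}{1-\gamma}\,r(1-r)^{m-2}.
\]
Let a prime denote $t\partial_t=(r/m)\partial_r$. Then
\begin{equation}\label{e:weights}
 f'=f-(1-\gamma)k,\qquad g'=-\gamma k,\qquad f^2\tan^2\theta\le gk,\qquad
 f\le(1-\gamma/2)k .
\end{equation}
The two inequalities follow from $r(1-r)\le1/4$ and from
$(1-\gamma)/(1-1/m)\le(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$.

Let $c=\gamma/4$. For $0\le\tau\le\log N$ put
\[
 X=ce^{-\gamma\tau}x,\qquad Z=cN^{-1}e^\tau z,\qquad w=X+Z .
\]
The points $tw$ lie in $\conv\{0,x,z\}$. With a dot for $\partial_\tau$, we have
$\dot w=Z-\gamma X$ and $\ddot w=(1-\gamma)\dot w+\gamma w$. Define
\[
 U=\ip{w}{T(tw)},\qquad V=\ip{\dot w}{T(tw)},\qquad B=t\,DT(tw).
\]
Monotonicity gives $U\ge0$, and the chain rule gives
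\[
 \ip w{Bw}=U',\quad \ip{\dot w}{Bw}=V',\quad \ip w{B\dot w}=\dot U-V,\quad
 \ip{\dot w}{B\dot w}=\dot V-(1-\gamma)V-\gamma U .
\]
For $0<r<1$, apply \eqref{e:sect} to $\sqrt g\,w$ and $\sqrt k\,\dot w$. By
\eqref{e:weights},
\begin{align*}
 0&\le g\ip w{Bw}+k\ip{\dot w}{B\dot w}+f\bigl(\ip{\dot w}{Bw}-\ip w{B\dot w}\bigr)\\
  &=(gU+fV)'+\partial_\tau(kV-fU).
\end{align*}
The function $gU+fV$ vanishes at $r=0$ and at $r=1$. Integrating against $dr/r$, we
find that
\[
 J(\tau):=\int_0^1(kV-fU)\,\frac{dr}r
\]
is nondecreasing.

To estimate $J$ at the two ends, note that
\begin{equation}\label{e:two}
 kV-fU=(k-f)U-(1+\gamma)k\ip X{T(tw)}=(1+\gamma)k\ip Z{T(tw)}-(\gamma k+f)U .
\end{equation}
Monotonicity between $tw$ and $x$, and between $tw$ and $z$, gives
\begin{align*}
 \ip x{T(tw)}&\le U+\ip x{x^*}-ctN^{-1}\ip z{x^*}&&\text{at }\tau=0,\\
 \ip z{T(tw)}&\le U+\ip z{z^*}-ctN^{-\gamma}\ip x{z^*}&&\text{at }\tau=\log N.
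\end{align*}
Insert these in the first and second expressions of \eqref{e:two}, where $X=cx$ and
$Z=cz$ respectively. Both $k-f$ and $\gamma k+f$ are at least
$\gamma k/2\ge c(1+\gamma)k$, so the terms containing $U$ can be dropped. With
$I_0=\int_0^1k\,dr/r$ and $I_1=\int_0^1kt\,dr/r$, both finite and positive, we obtain
\[
 cI_1N^{-1}\ip z{x^*}-I_0\ip x{x^*}
 \le\frac{J(0)}{c(1+\gamma)}\le\frac{J(\log N)}{c(1+\gamma)}
 \le I_0\ip z{z^*}-cI_1N^{-\gamma}\ip x{z^*}.
\]
This is \eqref{e:gamma} with $\sigma=I_0/(cI_1)$.
\end{proof}

\begin{corollary}\label{c:three}
If $T$ is a $\theta$-sectorial transport map and $\tan^2(\theta/2)<\gamma<1$, then the
support of its plan is $\gamma$-bounded, with the same constant.
\end{corollary}
\begin{proof}
The mollifications of $T$ are smooth and $\theta$-sectorial on convex sets that
exhaust $\Omega$. They converge to $T$ on a set $\Omega_0$ of full measure. Hence
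\eqref{e:mono} and \eqref{e:gamma} hold on $\{(x,Tx):x\in\Omega_0\}$, and on its
closure, which contains $\Gamma$.
\end{proof}

\section{Transport plans}\label{s:plans}

The dimension enters in the next proposition. We take a piece of $\Gamma$ of nearly
maximal measure on which all pairings are bounded. If balance fails, this piece can
be stretched by a factor $L$ in one direction, at the price of shrinking it by
$L^{\gamma}$ in each of the other $d-1$ directions.

\begin{proposition}\label{p:key}
Suppose that the support $\Gamma$ of a transport plan is $\gamma$-bounded with
constant $\sigma$, and that $\gamma(d-1)<1$. Then $\Gamma$ is balanced, with a constant
depending only on $d$, $\gamma$, $\sigma$ and $\Lambda/\lambda$.
\end{proposition}
\begin{proof}
Put $\eta=1/(4(d+1)\sigma_1)$, choose $L\ge1$ with
\begin{equation}\label{e:L}
 \frac{\lambda}{2\Lambda}\,4^{-d}\eta^{d-1}L^{1-\gamma(d-1)}>1,
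\end{equation}
and let $\delta=\eta L^{-\gamma}$ and $N_0=(L/\eta)^{1/(1-\gamma)}$. Translate so that the
base pair is $(0,0)$, and fix $h>0$.

Call a Borel set $Q\subset\Gamma$ \emph{admissible} if $|\ip u{v^*}|\le h$ for all
$(u,u^*),(v,v^*)\in Q$. Let $W$ be the supremum of $\Pi(Q)$ over admissible sets. A
small neighbourhood of $(0,0)$ in $\Gamma$ is admissible, so $0<W\le1$. Fix an
admissible $Q$ with $\Pi(Q)\ge W/2$. Let $K\subset\overline\Omega$ and
$K^*\subset\overline{\Omega^*}$ be the closed convex hulls of the two projections of
$Q\cup\{(0,0)\}$. Then
\begin{equation}\label{e:K}
 |K|,\,|K^*|\ge\frac W{2\Lambda},\qquad
 |\ip u{v^*}|\le h\quad(u\in K,\ v^*\in K^*).
\end{equation}

We claim that every $(x,x^*)\in\Gamma$ with $\ip x{x^*}\le h$ satisfies
\[
 N:=\max\{\|x\|_K,\|x^*\|_{K^*}\}<N_0 .
\]
Granted this, \eqref{e:K} gives $|\ip x{z^*}|\le4N_0^2h$ for any two such pairs. Since
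$h>0$ is arbitrary, \eqref{e:bal} follows with $M=4N_0^2$.

Suppose that $N\ge N_0$. By symmetry between the two factors we may assume that
$N=\|x\|_K$. Since $\delta<1$ and $L<N$, the convex body
\[
 D:=\conv\bigl(\delta K\cup\{(L/N)x\}\bigr)
\]
lies in $\overline\Omega$. Take any $(u,u^*)\in\Gamma$ with $u\in D$, and put
$H=\max\{h,\ip u{u^*}\}$.

For $(v,v^*)\in Q$ we have $\ip u{v^*}\ge-2h\|u\|_K\ge-2LH$. Fact~\ref{f:use} gives
$\ip v{u^*}\le2\sigma_1L^\gamma H$, so that
$\ip{\cdot}{u^*}\le2\sigma_1\eta H$ on $\delta K$.

Next, $\ip\cdot{x^*}\ge-2h\|x^*\|_{K^*}$ on $K$ and $\ip x{x^*}\ge0$, so
$\ip u{x^*}\ge-2NH$. Fact~\ref{f:use} now gives
\[
 \ip{(L/N)x}{u^*}\le2\sigma_1LN^{\gamma-1}H\le2\sigma_1\eta H .
\]
Thus $\ip\cdot{u^*}\le H/(2d+2)$ on all of $D$. In particular $\ip u{u^*}<H$, so $H=h$.
We have shown that
\begin{equation}\label{e:upper}
 \ip v{u^*}\le\frac h{2d+2}\qquad\text{whenever }u,v\in D\text{ and }(u,u^*)\in\Gamma .
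\end{equation}

Let $g$ be the centroid of $D$, and let $D'=(g+D)/2$. For $v\in D$,
Fact~\ref{f:convex}(i) and $0\in D$ give
\[
 -v=(0-g)+(g-v)\in(d+1)(D-g).
\]
Hence $u-v/(2d+2)\in D$ for $u\in D'$. Applying \eqref{e:upper} to this point, and
using $\ip u{u^*}\ge0$, we get $\ip v{u^*}\ge-h$. Therefore
$\Gamma\cap(D'\times\RR^d)$ is admissible, and $W\ge\mu(D')\ge\lambda2^{-d}|D|$.

Finally, $2D$ contains $\delta K+[0,(L/N)x]$. By Fact~\ref{f:convex}(ii), the volume of
this set is at least
\[
 \delta^{d-1}V_x(K)\,(L/N)|x|\ge\delta^{d-1}L|K|.
\]
So $W\ge\lambda4^{-d}\delta^{d-1}L|K|$, which contradicts \eqref{e:L} and \eqref{e:K}.
\end{proof}

H\"older continuity now follows by restricting to segments, much as Forzani and
Maldonado \cite{FM} derive it from the engulfing property of a convex function.

\begin{proposition}\label{p:holder}
Suppose that the support $\Gamma$ of a transport plan is balanced with constant $M$,
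and let $\alpha=\log(1+1/M)/\log(M+2)$. Then any two pairs of $\Gamma$ satisfy
\begin{equation}\label{e:holder}
 |x-y|+|x^*-y^*|\le C\ip{x-y}{x^*-y^*}^{\alpha/(1+\alpha)},
\end{equation}
where $C=C(M,\Omega,\Omega^*)$. Consequently $\Gamma$ is the graph of a strictly
monotone homeomorphism $T:\overline\Omega\to\overline{\Omega^*}$, and $T$ and $T^{-1}$
are $\alpha$-H\"older.
\end{proposition}
\begin{proof}
Fix $(x,x^*)\in\Gamma$ and $z\in\overline\Omega$. For $0<s\le1$ let $x_s=x+s(z-x)$, and
choose any $x_s^*$ with $(x_s,x_s^*)\in\Gamma$. The function
$\phi(s)=\ip{z-x}{x_s^*-x^*}$ is nonnegative and nondecreasing. Let $\delta=1/(M+2)$.
With base pair $(x_{\delta s},x^*_{\delta s})$, inequality \eqref{e:bal} gives
\[
 (1-\delta)\phi(\delta s)\le
 M\max\bigl\{\delta\phi(\delta s),\ (1-\delta)(\phi(s)-\phi(\delta s))\bigr\}.
\]
Since $M\delta<1-\delta$, it follows that
$\phi(\delta s)\le\frac M{M+1}\phi(s)=\delta^\alpha\phi(s)$. Iteration yields
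$\phi(s)\le2s^\alpha\phi(1)$. Hence
\[
 \ip{x_s-x}{x_s^*-x^*}\le C_0s^{1+\alpha},\qquad
 C_0:=2\operatorname{diam}\Omega\,\operatorname{diam}\Omega^* .
\]
Now let $(y,y^*)\in\Gamma$ and $q=\ip{x-y}{x^*-y^*}\le C_0$. By \eqref{e:bal} with base
pair $(x,x^*)$,
\[
 s|\ip{z-x}{y^*-x^*}|\le M\max\{C_0s^{1+\alpha},q\}.
\]
Letting $z$ range over a ball of radius $\rho$ in $\Omega$, we see that
$s\rho|y^*-x^*|$ obeys the same bound. Take $s=(q/C_0)^{1/(1+\alpha)}$, or let $s\to0$ if
$q=0$. This bounds $|x^*-y^*|$ as in \eqref{e:holder}, and the bound on $|x-y|$ is
symmetric. The remaining assertions follow from \eqref{e:holder} and
$q\le|x-y||x^*-y^*|$.
\end{proof}

For the Sobolev estimate we adapt the level set argument of De~Philippis, Figalli and
Savin \cite{DFS}. Sublevel sets of the pairing replace the sections of a potential,
and \eqref{e:holder} controls the boundary layer.

\begin{proposition}\label{p:sobolev}
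In Proposition~\ref{p:holder}, $T\in W^{1,1+\varepsilon}(\Omega)$ and
$T^{-1}\in W^{1,1+\varepsilon}(\Omega^*)$ for some
$\varepsilon=\varepsilon(d,M,\Lambda/\lambda)>0$. The norms are bounded in terms of
$d$, $M$, $\Lambda/\lambda$, $\Omega$ and $\Omega^*$.
\end{proposition}
\begin{proof}
By symmetry it suffices to treat $T$. Constants $c,C,C_1,C_2,C_3$ depend only on
$d,M,\Lambda/\lambda$, while $C'$ may also depend on the domains. For $x\in\Omega$ and
$h>0$ put
\[
 q(x,y)=\ip{x-y}{Tx-Ty},\qquad S(x,h)=\{y\in\overline\Omega:q(x,y)\le h\},\qquad
 K(x,h)=\conv S(x,h).
\]
Let $a(x,h)=h/\rho^2$, where $\rho$ is the inradius of $K(x,h)-K(x,h)$.

\emph{Step 1: the sets $S$.} Expanding $q(y,z)$ and using \eqref{e:bal} gives
\begin{equation}\label{e:tri}
 q(y,z)\le4M\max\{q(x,y),q(x,z)\}.
\end{equation}
If $v\in K(x,h)$ and $u=x+(v-x)/(2M)$, then
\[
 2Mq(x,u)=\ip{v-x}{Tu-Tx}\le M\max\{h,q(x,u)\},
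\]
so $u\in S(x,h/2)$. Hence $|K(x,h)|\le C|S(x,h/2)|$ and $a(x,h/2)\le Ca(x,h)$. Also
$a(x,jh)\le j\,a(x,h)$ for $j\ge1$.

\emph{Step 2: an upper bound.} Applying \eqref{e:bal} to difference quotients gives
the inequality of measures
\begin{equation}\label{e:DT}
 |\ip u{DT\,v}|\le M\bigl(\ip u{DT\,u}+\ip v{DT\,v}\bigr).
\end{equation}
Thus $|DT|\le Cw$, where $w=\operatorname{div}T$ is a nonnegative measure on $\Omega$. Write
$w=w_0\,dx+w_s$ with $w_s$ singular.

Let $S=S(x,h)$, $K=K(x,h)$ and $e\ne0$. The function $\ip eT$ is nondecreasing along
lines in direction $e$, and by \eqref{e:bal} its oscillation on $S$ is at most
$4Mh\|e\|_K$. Integrating along these lines and using Fact~\ref{f:convex}(ii), we get
\begin{equation}\label{e:mass}
 \int_{S\cap\Omega}\ip e{DT\,e}\le4Mh\|e\|_K\,|e|\,V_e(K)\le Ch\|e\|_K^2|S| .
\end{equation}
In particular $w(S\cap\Omega)\le Ca(x,h)|S|$. Taking $h=C_0$ shows that $w(\Omega)\le C'$.

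\emph{Step 3: if $S=S(x,h)\subset\Omega$, then $c\,a(x,h)\le w_0\le Ca(x,h)$ on at least
half of $S$.} Let $\xi$ satisfy $\ip{y-x}\xi<h$ for all $y\in S$. Let $s$ be the largest
number in $[0,1]$ such that $Tx+s\xi=Ty$ for some $y\in S$. Then $q(x,y)<h$, so $y$ is
interior to $S$. By invariance of domain $Ty$ is interior to $T(S)$, and so $s=1$.

With $E$ as in Fact~\ref{f:convex}(iii), this applies whenever $|E^\top\xi|<h/\sqrt d$.
Therefore
\[
 \frac{ch^d}{|\det E|}\le|T(S)|\le\frac\Lambda\lambda|S|\le C|\det E| .
\]
Let $P$ be the symmetric part of $\nabla T$ (Fact~\ref{f:diff}). Comparing small balls
with their images gives $|\det\nabla T|\ge\lambda/\Lambda$ almost everywhere. By
\eqref{e:DT} and scaling,
$|\ip u{\nabla T\,v}|\le2M\ip u{Pu}^{1/2}\ip v{Pv}^{1/2}$, so
$\det P\ge(2M)^{-d}\lambda/\Lambda$.

The matrix $\tilde P=h^{-1}E^\top PE$ thus has $\det\tilde P\ge c$. Applying
\eqref{e:mass} to the columns of $E$ gives $\int_S\tr\tilde P\le C|S|$. Hence
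$c\Id\le\tilde P\le C\Id$ on at least half of $S$. There $w_0=\tr P$ is comparable to
$h\|E^{-1}\|^2$, which is comparable to $a(x,h)$.

\emph{Step 4: level sets.} Put $\Phi(t)=w_s(\Omega)+\int_{\{w_0>t\}}w_0$. For $h\le C_0$ the
set $S(x,h)$ contains $x+(h/C_0)(\Omega-x)$, so $a(x,h)\le C'/h$. For large $t$ we may
therefore take $h_0=C'/t$ such that $a(x,h_0)\le t$ for all $x$. By \eqref{e:holder} we
may take $r=C't^{-\alpha/(1+\alpha)}$ such that $S(x,h_0)\subset\Omega$ for all $x$ in the
convex set $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\}$.

Let $F\subset\Omega_r$ be compact and let $j\ge1$. For $x\in F$, let $h_x$ be the largest
of $h_0/2,\dots,h_0/2^j$ with $a(x,h_x)>t$. If there is none, put $h_x=h_0/2^j$. In both
cases $a(x,h_x)\le Ct$.

In order of decreasing height, choose a maximal disjoint family
$S_i=S(x_i,h_{x_i})$. It is finite, because the volumes are bounded below. By
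\eqref{e:tri} the sets $S(x_i,4Mh_{x_i})$ cover $F$, so Steps 1 and 2 give
$w(F)\le C_1t\sum_i|S_i|$. To the sets with $a(x_i,h_{x_i})>t$ we apply Step 3. By
\eqref{e:holder}, the others lie in a neighbourhood of $F$ that shrinks to $F$ as
$j\to\infty$. Therefore
\[
 w(F)\le C\int_{\{t/C_2<w_0\le C_2t\}}w_0+C_1t|F| .
\]
Let $C_3=\max\{2C_1,C_2,2\}$, and let $Z$ be a null Borel set carrying $w_s$. If
$F\subset Z\cup\{w_0>C_3t\}$, the last term is at most $w(F)/2$. By inner regularity,
\[
 \Phi(C_3t)\le C\bigl(\Phi(t/C_3)-\Phi(C_3t)\bigr)+w(\Omega\setminus\Omega_r).
\]
A line meets $\Omega\setminus\Omega_r$ in at most two intervals. Integrate along coordinate
lines, and use the H\"older continuity of $T$ and Jensen's inequality. This gives
$w(\Omega\setminus\Omega_r)\le C'|\Omega\setminus\Omega_r|^\alpha\le C'r^\alpha$. Hence
\[
 \Phi(C_3t)\le\frac C{1+C}\,\Phi(t/C_3)+C't^{-\alpha^2/(1+\alpha)}
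\]
for $t\ge C'$. Iterating, $\Phi(t)\le C't^{-2\varepsilon}$ for some
$\varepsilon(d,M,\Lambda/\lambda)>0$. Thus $w_s=0$ and
$\int w_0^{1+\varepsilon}=\varepsilon\int_0^\infty t^{\varepsilon-1}\Phi(t)\,dt\le C'$.
Since $|DT|\le Cw$, the proof is complete.
\end{proof}

\begin{remark}\label{r:cyclic}
A $3$-cyclic monotone set containing $(0,0)$ satisfies
$\ip x{z^*}\le\ip x{x^*}+\ip z{z^*}$ by definition. Such sets are therefore $0$-bounded,
and this section applies to them in every dimension. We record this case only for
comparison. The threshold \eqref{e:crit} arises when the hypothesis is placed on the
derivative.
\end{remark}

\section{Monotone classes of transport maps}\label{s:classes}

\subsection{Transport maps on $\RR^2$}

In the plane $\theta_2=\pi/2$, so every sector is allowed. For interior continuity,
even paramonotonicity is enough. The proof follows the classical strip argument for
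the planar Monge--Amp\`ere inequality (see \cite{Figalli}).

\begin{proposition}\label{p:plane}
Let $d=2$. Suppose that the support of a transport plan lies in the graph of a maximal
monotone and paramonotone operator $A$. Then $A$ restricts to a homeomorphism of
$\Omega$ onto $\Omega^*$.
\end{proposition}
\begin{proof}
Let $x\in\Omega$ and $x^*\in Ax$. Monotonicity against a pair of $\Gamma$ over $x+sv$, with
$s>0$ small, gives $\ip v{x^*}\le\sup_{\Omega^*}\ip v\cdot$ for every $v$. Thus
$x^*\in\overline{\Omega^*}$.

We claim that $A^{-1}x^*=\{x\}$. If not, this convex set contains a segment in $\Omega$,
which after a change of coordinates is $\{0\}\times[-1,1]$. For $|t|<1$, monotonicity shows
that all elements of $A(0,t)$ have the same second coordinate as $x^*$. By
paramonotonicity, they are values of $A$ at every point of the segment. Translate the
range so that the one with the largest first coordinate is $0$.

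Let $y\in(0,r)\times(-\frac12,\frac12)$ with $r$ small, and let $y^*\in Ay$. Monotonicity
against the value $0$ at $(0,y_2\pm\frac12)$ gives $y_1^*\ge0$ and $|y_2^*|\le2ry_1^*$. The
graph is closed and these values are bounded, so $y_1^*\le\omega(r)$ with $\omega(r)\to0$
as $r\to0$. Comparing measures gives $\lambda r\le4\Lambda r\omega(r)^2$, which is false for
small $r$. This proves the claim.

Suppose that $x^*\in\partial\Omega^*$, with outer normal $v$. For small $s>0$, any
$y^*\in A(x+sv)$ then has $\ip v{y^*-x^*}=0$. Paramonotonicity gives $x^*\in A(x+sv)$,
contrary to the claim. So $A(\Omega)\subset\Omega^*$. The same arguments apply to $A^{-1}$.
Hence $A$ is a bijection of $\Omega$ onto $\Omega^*$, and closedness of the graph makes it
continuous in both directions.
\end{proof}

\subsection{Transport maps on $\RR^d$}

For $d\ge3$ we construct a volume-preserving monotone map that collapses a bounded
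segment to a point. Its inverse is the counterexample. The exponent $2-2/d$ is that of
Pogorelov's singular solution of the Monge--Amp\`ere equation (see \cite{Figalli}). For
the gradient of a convex function with Jacobian bounded above and below, a collapsed
segment cannot end inside the domain \cite{Caf0}. The angle $\theta_d$ provides just
enough asymmetry to end it.

\begin{example}\label{ex}
Let $d\ge3$, and put
\[
 m=d-1,\qquad a=\frac2d,\qquad p=2-a=am,\qquad \kappa=ap=\sin^2\theta_d,\qquad
 \beta=\frac{d^2}{d-2}.
\]
Define smooth functions $G:\RR\to(0,1]$ and $\Psi:\RR\to\RR$ by
\begin{equation}\label{e:G}
 G(\xi)^\beta+m\xi^2G(\xi)^{m-1}=1,\qquad \Psi(\xi)=\int_0^\xi G^m .
\end{equation}
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, and let $L$ be
large. For $r>0$ and $\tau\in\RR$ put
\[
 \psi=\chi\Bigl(\frac{r^2+\tau^2}{L^2}\Bigr)\Psi(\tau r^{-p}),\qquad
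 R=r(1+\psi_\tau)^{1/m},\qquad t=\tau+\psi+\frac rm\psi_r .
\]
Define $T$ off the axis $\{0\}\times\RR$ of $\RR^{d-1}\times\RR$ by
\[
 T(r\omega,t):=(R\omega,\tau),\qquad|\omega|=1 .
\]
Then $T$ extends continuously to $\RR^d$, and $A:=T^{-1}$ has the following properties.
\begin{enumerate}
\item[(i)] $A$ is single-valued away from $0$, preserves Lebesgue measure, and is the
identity outside a ball.
\item[(ii)] $A$ is $\theta_d$-sectorial on $\RR^d$.
\item[(iii)] $A0$ is a nontrivial segment, and $A$ has no continuous representative
near $0$.
\item[(iv)] $A$ is paramonotone, strictly monotone, maximal monotone and $3^*$-monotone,
but not $3$-cyclic monotone.
\end{enumerate}
\end{example}
\begin{proof}
\emph{The profile.} Put $v=m\xi^2G^{m-1}\in[0,1)$ and $k=(1-a)/(1-\kappa v)$. Since
$1-\kappa=(1-a)^2$, we have $0<k\le1/(1-a)\le3$. Differentiate \eqref{e:G}, using
$\beta-(m-1)=\beta\kappa$ and $2m/\beta=p(1-a)$. This gives
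\begin{equation}\label{e:Gprime}
 G'=-pk\xi G^m,\qquad (\Psi-a\xi G^m)'=(1-a+\kappa vk)G^m=kG^m .
\end{equation}
As $G^{m-1}\le\min\{1,\xi^{-2}\}$, it follows that
\begin{equation}\label{e:decay}
 |\Psi'|\le C(1+|\xi|)^{-2},\qquad|\Psi''|\le C(1+|\xi|)^{-3}.
\end{equation}
In particular $\Psi(\pm\infty)=\pm\ell$ with $0<\ell<\infty$.

\emph{The derivative.} We check below that $1+\psi_\tau>0$ and $t_\tau>0$ everywhere. The
definitions give $\partial_r(R^m)=mr^{m-1}t_\tau$, that is, $R_r=(r/R)^{m-1}t_\tau$. In the
radial, axial and angular directions,
\[
 DT=B\oplus\frac Rr\Id_{d-2},\qquad
 B=\frac1{t_\tau}\begin{bmatrix}R_rt_\tau-R_\tau t_r&R_\tau\\-t_r&1\end{bmatrix},
 \qquad\det B=\frac{R_r}{t_\tau}.
\]
Thus $\det DT=1$. By Fact~\ref{f:matrices}, $DT$ is $\theta_d$-sectorial provided that
\begin{equation}\label{e:angle}
 \frac{(R_\tau+t_r)^2}{4R_rt_\tau}\le\kappa .
\end{equation}

\emph{The region $r^2+\tau^2\le L^2$.} Put $\xi=\tau r^{-p}$, $z=\psi_\tau=G^mr^{-p}>0$ and
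$u=(z/(1+z))^{(m-1)/m}$. Here $t=\tau+\Psi-a\xi G^m$. From \eqref{e:Gprime},
$p(m-1)/m=2p-2$ and $p(m+1)/m=2$, we obtain
\begin{gather*}
 t_\tau=1+kz,\qquad R_r=\frac{1+kz}{(1+z)^{(m-1)/m}},\\
 t_r=G'/r,\qquad R_\tau=ut_r,\qquad t_r^2=\kappa vk^2z^{(m+1)/m}.
\end{gather*}
The left side of \eqref{e:angle} is therefore
\[
 \kappa v\Bigl(\frac{1+u}{2\sqrt u}\cdot\frac{kz}{1+kz}\Bigr)^2 .
\]
Let $s=\sqrt{z/(1+z)}$. Since $s^2\le u\le1$ and $k\le3$, the expression in parentheses is
at most
\[
 \frac{1+s^2}{2s}\cdot\frac{3s^2}{1+2s^2}=1-\frac{(1-s)(3s^2-s+2)}{2+4s^2}\le1 .
\]
This proves \eqref{e:angle} in this region.

\emph{The region $r^2+\tau^2\ge L^2$.} Let $\psi^0=\Psi(\tau r^{-p})$ and $\rho=r^p+|\tau|$. By
\eqref{e:decay},
\[
 |\psi^0_\tau|+r|\psi^0_{r\tau}|\le\frac C\rho,\qquad
 |\psi^0_r|+r|\psi^0_{rr}|\le\frac{Cr^{p-1}}\rho,\qquad
 r|\psi^0_{\tau\tau}|\le\frac{Cr}{\rho^2}.
\]
All three bounds are $O(\rho^{-1/p})$, and $\rho\to\infty$ uniformly in this region as
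$L\to\infty$. Also $|\psi^0|\le\ell$, while the derivatives of the cutoff of order $j$ are
$O(L^{-j})$ and vanish for $r>2L$. Hence $\nabla\psi$ and $r\nabla^2\psi$ tend to $0$
uniformly. So $R/r$, $R_r$ and $t_\tau$ tend to $1$, and $R_\tau$ and $t_r$ tend to $0$. For
large $L$, the matrix $DT$ is close enough to $\Id$ to be $\theta_d$-sectorial.

\emph{The global map.} For fixed $r$, the function $\tau\mapsto t$ has positive derivative
and equals $\tau$ for large $|\tau|$. For fixed $\tau$, the function $r\mapsto R$ has positive
derivative and equals $r$ for large $r$. Moreover $R\le Cr^{1-a}$ for $r\le1$, uniformly in
$\tau$. Therefore $T$ is a volume-preserving diffeomorphism of the complement of the axis,
and it is the identity outside $2L\mathbb B$.

For $\tau\ne0$ and $r\to0$,
\begin{equation}\label{e:jump}
 t(r,\tau)\longrightarrow\tau+\ell\,\chi(\tau^2/L^2)\operatorname{sgn}\tau .
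\end{equation}
For large $L$ the limit is strictly increasing, with a jump from $-\ell$ to $\ell$ at $0$.
The inverses of the functions $t(r,\cdot)$ thus converge locally uniformly to a continuous
function that vanishes on $[-\ell,\ell]$ and is strictly increasing elsewhere. So $T$ extends
to a continuous surjection of $\RR^d$. It sends $I=\{0\}\times[-\ell,\ell]$ to $0$ and is
otherwise one-to-one. This proves (i), and \eqref{e:jump} proves (iii).

Off the axis, $DA$ is $\theta_d$-sectorial by Fact~\ref{f:matrices}. The axis has codimension
at least $2$, so every nonnegative test function is a $W^{1,1}$ limit of nonnegative test
functions that vanish near the axis and have supports in a fixed ball. Since $A$ is locally
bounded, (ii) follows.

\emph{The classes.} A segment not contained in the axis meets it at most once, and the
symmetric part of $DT$ is positive definite off the axis. Together with the description of
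$T$ on the axis, this gives $\ip{x-y}{Tx-Ty}\ge0$, with equality only if $x=y$ or
$x,y\in I$. In both cases $Tx=Ty$. Hence $A$ is strictly monotone and paramonotone. It is
maximal monotone because $T$ is continuous and monotone on $\RR^d$. It is $3^*$-monotone
because $|y^*-y|$ is bounded on its graph. If it were $3$-cyclic monotone, then
Remark~\ref{r:cyclic}, applied on the ball $3L\mathbb B$, would contradict (iii).
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Let $d\ge2$ and $0<\theta<\pi/2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cos\theta>1-2/d$.
\item[(ii)] Every $\theta$-sectorial transport map in $\RR^d$ agrees almost everywhere with a
strictly monotone homeomorphism $T:\overline\Omega\to\overline{\Omega^*}$ such that
\[
 T\in C^{0,\alpha}(\overline\Omega)\cap W^{1,1+\varepsilon}(\Omega),\qquad
 T^{-1}\in C^{0,\alpha}(\overline{\Omega^*})\cap W^{1,1+\varepsilon}(\Omega^*).
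\]
The exponents $\alpha,\varepsilon>0$ depend only on $d$, $\theta$ and $\Lambda/\lambda$. The norms
are bounded in terms of these quantities and the two domains.
\item[(iii)] Every $\theta$-sectorial map of a ball in $\RR^d$ to itself that preserves
Lebesgue measure agrees almost everywhere with a continuous map.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\tan^2(\theta/2)=(1-\cos\theta)/(1+\cos\theta)$, condition (i) says that
$\tan^2(\theta/2)<1/(d-1)$. Choose $\gamma$ halfway between these two numbers. The support of
the plan is $\gamma$-bounded by Corollary~\ref{c:three}, hence balanced by
Proposition~\ref{p:key}. Propositions~\ref{p:holder} and~\ref{p:sobolev} then give (ii).

Statement (iii) is a special case of (ii). If (i) fails, then $d\ge3$ and
$\theta\ge\theta_d$. The restriction of the map $A$ of Example~\ref{ex} to a large ball then
violates (iii).
\end{proof}

We say that $T$ has an \emph{$n$-cyclic monotone derivative} if $\int\zeta\,DT$ is $n$-cyclic
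monotone for every nonnegative test function $\zeta$.

\begin{corollary}\label{c:ncyclic}
Let $n\ge3$. All transport maps in $\RR^d$ with $n$-cyclic monotone derivative have
continuous representatives if and only if
\[
 d\,\sin^2\frac\pi{2n}<1 .
\]
In that case they satisfy Theorem~\ref{t:main}(ii).
\end{corollary}
\begin{proof}
Apply Fact~\ref{f:asplund} and Theorem~\ref{t:main} with $\theta=\pi/n$.
\end{proof}

\section{Summary}

The H\"older and Sobolev regularity of transport between convex domains persists when the
derivative has a skew part, exactly as long as its angle is bounded by some
$\theta<\arccos(1-2/d)$. Table~\ref{table} lists the dimensions in which each hypothesis
forces a transport map to be continuous in $\Omega$.

\begin{table}[ht]
\centering
\caption{Monotone classes and continuity of transport maps on $\RR^d$, $d\ge2$.}
\label{table}
\medskip
\begin{tabular}{l l|l l}
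Imposed on & Class & Continuity forced & \\ \hline
derivative & $\theta$-sectorial & iff $d\sin^2(\theta/2)<1$ & Theorem~\ref{t:main}\\
derivative & $3$CM & iff $d\le3$ & Corollary~\ref{c:ncyclic}\\
derivative & $4$CM & iff $d\le6$ & Corollary~\ref{c:ncyclic}\\
derivative & $5$CM & iff $d\le10$ & Corollary~\ref{c:ncyclic}\\
operator & PM, SM, MM and $3^*$ & iff $d=2$ &
 Proposition~\ref{p:plane}, Example~\ref{ex}\\
operator & $3$CM & for all $d$ & Remark~\ref{r:cyclic}\\ \hline
\end{tabular}
\end{table}

For linear operators there is no difference between a hypothesis on the operator and one
on its derivative. Example~\ref{ex} shows how large the difference is in general. Given $n$,
in high dimension its derivative is $n$-cyclic monotone with determinant one almost
everywhere, yet the operator is not $3$-cyclic monotone. In the notation of \cite{Edwards} it
has the code 11011. We have not determined the best exponents $\alpha$ and $\varepsilon$ below
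the critical angle.

\end{document}
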